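\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}
\def\cE{{\mathcal E}}
\def\e{{\bf e}}
\def\eps{\varepsilon}
\def\lmax{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Lehner's formula at the Tracy--Widom scale:\\ uniform edge bounds for Kronecker--Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Let $H=A_0\otimes I+\sum_{i=1}^l A_i\otimes W_i$, with real symmetric $k\times k$ coefficients $A_i$ and independent normalized $n\times n$ GOE matrices $W_i$. For fixed coefficients, the largest eigenvalue of $H$ converges to a number $\rho$ given by Lehner's formula. We prove that for all $n,k,l$ and all such coefficients, definite or not,
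\[
-C\sigma n^{-2/3}\le \mE\lmax(H)-\rho\le C\sigma\left(\frac{\log (2k)}{n}\right)^{2/3},
\]
where $\sigma^2=\|\sum_{i=1}^l A_i^2\|$ and $C$ is an absolute constant. This follows from nonasymptotic bounds on both tails. The upper tail bound has the exact rate function of a single GOE matrix and a prefactor linear in $k$. The lower tail bound has a cubic exponent for deviations up to order $\sigma$ and depends on neither $k$ nor $l$. When $k=o(n)$ and the deviation is at most the free norm of the random part, we also bound the lower tail with the exact GOE rate function.

\vspace*{0.2in} \noindent {\bf Index Terms: Lehner's formula; Strong asymptotic freeness; Tracy--Widom scale}.

\section{Introduction}

Strong asymptotic freeness \cite{HT05,Schultz05} says that the norm of a polynomial in independent Gaussian matrices converges to the norm of the same polynomial in free semicircular variables. The basic case is a linear polynomial with matrix coefficients, that is, a Kronecker--Gaussian matrix. Its limiting spectral edges are given by a variational formula of Lehner \cite{Lehner99}. The same formula is the main computational tool of the nonasymptotic theory of intrinsic freeness \cite{BBvH23,BCSvH24}.

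Collins and Yamagishi \cite{CY26} and Stojnic \cite{Stojnic26} recently approached the formula directly, without the free operators. The main result of \cite{Stojnic26}, obtained through Random Duality Theory (RDT), is that the expected largest eigenvalue converges to Lehner's value when the coefficients are fixed and positive semi-definite.

This paper determines the worst-case accuracy of the formula in finite dimensions. The coefficients may be any real symmetric matrices, of any size and in any number. We bound both tails of the largest eigenvalue around Lehner's value, with absolute constants, down to the Tracy--Widom scale $n^{-2/3}$. The proofs start from the variational formula and do not use strong asymptotic freeness.

\section{Kronecker--Gaussian matrices -- setup, earlier work, and main result}

\subsection{The model and its context}

Let $n,k,l$ be positive integers and let $G_1,\dots,G_l\in\mR^{n\times n}$ have independent standard normal entries. Let $A_0,\dots,A_l\in\mR^{k\times k}$ be deterministic and symmetric, with $A_1,\dots,A_l$ not all zero. Set
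\begin{equation}\label{eq:model}
W_i=\frac{G_i+G_i^T}{\sqrt{2n}},\qquad X=\sum_{i=1}^l A_i\otimes W_i,\qquad H=A_0\otimes I+X .
\end{equation}
With $S(Y)=\sum_{i=1}^l A_iYA_i$, define
\begin{equation}\label{eq:rho}
\rho\triangleq\inf_{Y\succ0}\lmax\left(A_0+Y^{-1}+S(Y)\right),\qquad
\tau\triangleq\frac12\inf_{Y\succ0}\lmax\left(Y^{-1}+S(Y)\right),\qquad
\sigma\triangleq\|S(I)\|^{1/2}.
\end{equation}
Here $\rho$ is Lehner's upper edge and $2\tau$ is the free norm of the random part. We check below that $\sigma/2\le\tau\le\sigma$. A single GOE matrix has $\rho=2$ and $\tau=1$. Since $X$ and $-X$ have the same law, results on the smallest eigenvalue follow by changing the sign of $A_0$.

For fixed coefficients,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\mE\lmax(H)=\rho .
\end{equation}
This follows from \cite{HT05,Schultz05,Lehner99}, and is the statement derived via RDT in \cite{Stojnic26} for $A_i\succeq0$. The sequel \cite{Stojnic26b} addresses the asymptotic lower bound for indefinite coefficients. For GUE matrices, $A_i\succeq0$ and $n\ge k$, \cite{CY26} gives the upper bound $\rho+6\sigma\sqrt{kl/n}$.

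Several rates are known for general coefficients. The two-sided inequality of \cite{BCSvH24} gives an error of order $\sigma(k/n)^{1/4}\log^{3/4}(kn)$. For the norm of $X$, \cite{BKNPW26} gives an upper bound with relative error of order $(k\log(kn)/n)^{1/3}$ when this quantity is small. The polynomial method \cite{CGVvH24} gives an upper bound on the norm with relative error of order $(\log(kn)/n)^{1/2}$ and a constant depending on $l$. Section 1.3.2 of \cite{CGVvH24} names $n^{-2/3}$ as the expected rate. Local laws reach $n^{-2/3+o(1)}$, with model dependent constants, under a flatness assumption \cite{AEKS20} and for quadratic polynomials \cite{FKN23}. A large deviation principle for fixed coefficients is proved in \cite{GHR25}. For a single GOE matrix, Ledoux and Rider \cite{LR10} proved finite-$n$ bounds of the optimal form for both tails.

Our main result gives bounds of the Ledoux--Rider form for every matrix (\ref{eq:model}). It involves the two large deviation rate functions of the GOE,
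\begin{equation}\label{eq:rates}
J_+(\eps)=\frac12\int_2^{2+\eps}\sqrt{t^2-4}\,dt,\qquad
J_-(\eps)=\frac12\int_{2-\eps}^2\omega_*(t)\,dt,\qquad
\omega_*(t)=\frac{(t^2+12)^{3/2}+t^3-36t}{54}.
\end{equation}
One has $J_+(\eps)\ge\max\{\frac23\eps^{3/2},\frac14\eps^2\}$, and $J_-(\eps)\sim\eps^3/24$ as $\eps\to0$. Let $\cN_H(z)$ be the number of eigenvalues of $H$ strictly larger than $z$. Throughout, $C$ is an absolute constant that may change from line to line.

\begin{theorem}\label{thm:main}
For all $n,k,l$, all $H$ as in (\ref{eq:model}), and all $\eps\ge0$,
\begin{align}
\mP\left(\lmax(H)>\rho+\tau\eps\right)\le\mE\,\cN_H(\rho+\tau\eps)&\le Ck\left(1+nJ_+(\eps)\right)e^{-nJ_+(\eps)},\label{eq:up}\\
\mP\left(\lmax(H)<\rho-\tau\eps\right)&\le C\exp\left(-n^2\min\{\eps^3,\eps^2\}/C\right).\label{eq:low}
\end{align}
If in addition $\eps'\triangleq\eps+600(k/n)^{1/3}\le2$, then
\begin{equation}\label{eq:lowsharp}
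\mP\left(\lmax(H)<\rho-\tau\eps'\right)\le e^{-n^2J_-(\eps)} .
\end{equation}
\end{theorem}

For fixed $k$, the theorem turns (\ref{eq:limit}) into $\mE|\lmax(H)-\rho|=O(\sigma n^{-2/3})$. There is no logarithm of $n$, no definiteness or flatness assumption, and no dependence on $l$. The limit (\ref{eq:limit}) persists, in the form $\mE|\lmax(H)-\rho|=o(\sigma)$, whenever $\log k=o(n)$. The lower bound (\ref{eq:low}) needs no restriction on $k$ at all. Section \ref{sec:tight} derives these consequences and discusses optimality.

\subsection{Replacing general coefficients with normalized ones}

Sion's minimax theorem gives the dual form of Lehner's formula (see also Proposition 3.3 in \cite{CY26}),
\begin{equation}\label{eq:dual}
\rho=\max_{\Psi\succeq0,\ \tr\Psi=1}\left(\tr(A_0\Psi)+2\Phi(\Psi)\right),\qquad
\Phi(\Psi)\triangleq\frac12\inf_{Y\succ0}\tr\left(\Psi(Y^{-1}+S(Y))\right).
\end{equation}
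In particular, $\tau=\max_\Psi\Phi(\Psi)$. We also have
\begin{equation}\label{eq:elem}
\sigma/2\le\tau\le\sigma,\qquad \Big\|\sum_{i=1}^l\gamma_iA_i\Big\|\le\tau\|\gamma\|_2\quad\mbox{for all }\gamma\in\mR^l .
\end{equation}
Indeed, $Y=I/\sigma$ gives $\tau\le\sigma$. If $Y^{-1}+S(Y)\preceq zI$, then $Y\succeq I/z$ and hence $S(I)\preceq z^2I$, so $\sigma\le2\tau$. For a unit vector $\gamma$, the matrix $A=\sum_i\gamma_iA_i$ satisfies $AYA\preceq S(Y)$ by Cauchy--Schwarz. Together with $\pm2A\preceq Y^{-1}+AYA$, this gives the last claim.

Call the coefficients \emph{normalized} if $A_0=0$ and $\tau=1$. Then $H=X$, $\rho=2$, and $S(I)\preceq4I$. The next theorem is deterministic and reduces the problem to this case.

\begin{theorem}\label{thm:red}
Fix $A_0,\dots,A_l$ and $\eps$. In each case below there are normalized $k\times k$ coefficients $B_1,\dots,B_l$ such that the claim holds for all symmetric $W_1,\dots,W_l$, with $X_B=\sum_iB_i\otimes W_i$.
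\begin{enumerate}
\item[(a)] If $\eps>0$, then $\cN_H(\rho+\tau\eps)\le\cN_{X_B}(2+\eps)$.
\item[(b)] If $0\le\eps\le2$, then $\lmax(H)<\rho-\tau\eps$ implies $\lmax(X_B)<2-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $s\ge0$, let $\rho(s)$ be Lehner's edge for $A_0,sA_1,\dots,sA_l$. By (\ref{eq:dual}), $\rho(s)=\max_\Psi(\tr(A_0\Psi)+2s\Phi(\Psi))$. This function is nondecreasing and $2\tau$-Lipschitz, and $\rho(0)=\lmax(A_0)$.

For $z>\lmax(A_0)$, put $P=(zI-A_0)^{1/2}$. Let $\tau'$ be the value of $\tau$ for the coefficients $P^{-1}A_iP^{-1}$, and let $B_i=P^{-1}A_iP^{-1}/\tau'$. Then $zI-H$ is congruent to $I/\tau'-X_B$, so the two have the same inertia. Moreover, $\rho(s)<z$ holds exactly when $Y^{-1}+s^2S(Y)\prec P^2$ for some $Y\succ0$. Changing the variable to $PYP$ gives
\[
\rho(s)<z\quad\Longleftrightarrow\quad 2s\tau'<1 .
\]
For (a), take $z=\rho+\tau\eps$. Then $\rho(s)<z$ for all $s<1+\eps/2$, so $1/\tau'\ge2+\eps$.

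For (b), take $z=\rho-\tau\eps$. If $z>\lmax(A_0)$, then $\rho(1-\eps/2)\ge z$ gives $1/\tau'\le2-\eps$. Otherwise, let $u$ be a unit top eigenvector of $A_0$ and set $\gamma_i=u^TA_iu$. Now $H\prec zI$ forces $\sum_i\gamma_iW_i\prec0$. If $\gamma=0$ this is impossible, and if $\gamma\ne0$ we take $B_i=\gamma_iI/\|\gamma\|_2$.
\end{proof}

The upper bound will use a primal solution of Lehner's problem, and the lower bounds a dual one. The map $F$ below is a real-axis version of the saturated self-energy operator of \cite{AEK19}.

\begin{theorem}\label{thm:opt}
For normalized coefficients, the following hold.
\begin{enumerate}
\item[(a)] There is $M\succ0$ with $M^{-1}+S(M)=2I$ and $\|M\|_F^2\le k$, such that $F(Y)\triangleq M^{1/2}S(M^{1/2}YM^{1/2})M^{1/2}$ satisfies $\|F(Y)\|_F\le\|Y\|_F$ for all symmetric $Y$.
\item[(b)] There is $\Psi\succeq0$ with $\tr\Psi=1$ and $\tr(\Psi Y^{-1})\tr(\Psi S(Y))\ge1$ for all $Y\succ0$.
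\end{enumerate}
\end{theorem}

\begin{proof}
For (b), take $\Psi$ with $\Phi(\Psi)=1$ and optimize over the scalar multiples of $Y$ in (\ref{eq:dual}).

For (a), fix $z>2$ and $Y\succ0$ with $Y^{-1}+S(Y)\prec zI$. By induction, the iterates $M_0=0$, $M_{j+1}=(zI-S(M_j))^{-1}$ increase and stay below $Y$. Their limit satisfies $M^{-1}+S(M)=zI$ and $I/z\preceq M\preceq Y$. For $\Delta=Y-M\succeq0$,
\[
S(\Delta)\prec M^{-1}-Y^{-1}\preceq M^{-1}\Delta M^{-1},
\]
since the last two expressions differ by $(M^{-1}-Y^{-1})Y(M^{-1}-Y^{-1})$. Thus $V=M^{-1/2}\Delta M^{-1/2}$ satisfies $0\preceq F(V)\prec V$. Every symmetric matrix lies between $-tV$ and $tV$ for some $t$. As $F$ preserves order, so do all its images under powers of $F$. Since $F$ is self-adjoint for the Frobenius inner product, its eigenvalues lie in $[-1,1]$. Finally, $zM=I+F(I)$ gives $\|M\|_F\le\sqrt k$. Letting $z\downarrow2$ along a sequence for which $M$ converges proves (a).
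\end{proof}

We view a $kn\times kn$ matrix $T$ as an $n\times n$ array of $k\times k$ blocks $T_{ab}$, so that $X_{ab}=\sum_i(W_i)_{ab}A_i$. Vectors $v\in\mR^{kn}$ are split into blocks $v_a\in\mR^k$. We write $\av(T)=\frac1n\sum_aT_{aa}$, identify $Y\in\mR^{k\times k}$ with $Y\otimes I$, and identify scalars with multiples of $I$.

\section{Finite-$n$ characterization of $\lmax(H)$}

The argument has four steps:
\begin{enumerate}
\item \emph{Finding an operator representation of $X$}
\item \emph{Upper-bounding $\lmax(H)$ through the primal solution $M$}
\item \emph{Lower-bounding $\lmax(H)$ through the dual solution $\Psi$}
\item \emph{Checking tightness.}
\end{enumerate}
Unless we explicitly return to $H$, the coefficients are normalized and $M,F,\Psi$ are as in Theorem \ref{thm:opt}.

\subsection{Finding an operator representation}

We let $X$ act on random vectors and split it into creation and annihilation parts. This representation, and its combination with a matrix weight to reach Lehner's formula, are used in \cite{BKNPW26}. The point of Theorem \ref{thm:iso} is that the Kronecker structure makes the error multiplicative and independent of $k$ and $l$. A related asymptotic isometry property of matrices of creation operators appears in \cite{Shl26}.

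Let $\cH_p$ be the space of $\mR^{kn}$-valued polynomials in the entries of $G_1,\dots,G_l$ whose coordinates lie in the $p$-th Hermite chaos. These spaces are orthogonal for $\ip uv=\mE\,u^Tv$. Put $\cH_{\le r}=\cH_0\oplus\dots\oplus\cH_r$, and let $X_r$ be the compression to $\cH_{\le r}$ of multiplication by $X$. Define
\[
d_{iab}=\frac1{\sqrt2}\left(\frac{\partial}{\partial(G_i)_{ab}}+\frac{\partial}{\partial(G_i)_{ba}}\right),\qquad
(Lv)_a=\frac1{\sqrt n}\sum_{i,b}A_id_{iab}^*v_b .
\]
Since $d_{iab}+d_{iab}^*$ is multiplication by $\sqrt n(W_i)_{ab}$, we have $X=L+L^*$. The operator $L$ maps $\cH_p$ into $\cH_{p+1}$.

\begin{theorem}\label{thm:iso}
Let $\kappa_p=(2p+1)/n$. For $v\in\cH_p$ and any deterministic $k\times k$ matrix $Y\succeq0$,
\begin{equation}\label{eq:iso}
\left|\ip{Lv}{YLv}-\ip v{S(Y)v}\right|\le\kappa_p\ip v{S(Y)v}.
\end{equation}
For any finite sum $v=\sum_pv^{(p)}$ with $v^{(p)}\in\cH_p$,
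\begin{equation}\label{eq:form}
|\ip v{Xv}|\le2\sum_p\sqrt{1+\kappa_p}\,\|v^{(p)}\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $f_{ib}=Y^{1/2}A_iv_b$, so that $\sum_{i,b}\|f_{ib}\|^2=\ip v{S(Y)v}$. The commutation relation $[d_{iab},d_{jac}^*]=\delta_{ij}(\delta_{bc}+\delta_{ab}\delta_{ac})$ gives
\[
n\ip{Lv}{YLv}=\sum_a\Big\|\sum_{i,b}d_{iab}^*f_{ib}\Big\|^2=(n+1)\sum_{i,b}\|f_{ib}\|^2+\sum_{a,i,b,j,c}\ip{d_{jac}f_{ib}}{d_{iab}f_{jc}} .
\]
By Cauchy--Schwarz, the last sum is at most $\sum_{i,b}\sum_{j,a,c}\|d_{jac}f_{ib}\|^2$ in absolute value. For $f$ in the $p$-th chaos, $\sum_{j,a,c}\|d_{jac}f\|^2\le2\,\mE|\nabla f|^2=2p\|f\|^2$. This proves (\ref{eq:iso}). Taking $Y=M$, we get
\[
2|\ip{v^{(p+1)}}{Lv^{(p)}}|\le2\|M^{-1/2}v^{(p+1)}\|\,\|M^{1/2}Lv^{(p)}\|
\le\sqrt{1+\kappa_p}\left(\ip{v^{(p+1)}}{M^{-1}v^{(p+1)}}+\ip{v^{(p)}}{S(M)v^{(p)}}\right).
\]
Summing over $p$ and using $\kappa_p\le\kappa_{p+1}$ and $M^{-1}+S(M)=2$ gives (\ref{eq:form}).
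\end{proof}

\subsection{Upper-bounding $\lmax(H)$}

Write $x=2+\eps=2\cosh\theta_0$ with $\theta_0\ge0$. Then $J_+(\eps)=\sinh\theta_0\cosh\theta_0-\theta_0$.

\subsubsection{Determining the exponential rate}

We use an exponential weight in the manner of Davies \cite{Davies87}, with a parameter that changes in time.

\begin{theorem}\label{thm:rate}
For every real polynomial $f$ of degree at most $r$,
\[
\mE\tr\left(f(X)^2\,1_{(x,\infty)}(X)\right)\le e^{-nJ_+(\eps)+(2r+1)\theta_0}\,\mE\tr f(X)^2 .
\]
\end{theorem}

\begin{proof}
Let $K$ act on $\cH_p$ as the scalar $p+(n+1)/2=n(1+\kappa_p)/2$. Put $t_*=\frac n2\sinh\theta_0$ and define $\theta(t)$ on $[0,t_*]$ by $\tanh\theta(t)=\tanh\theta_0-4t/(nx)$. Then $\theta(t_*)=0$ and $\theta'=-4\cosh^2\theta/(nx)$.

Fix $v\in\cH_{\le r}$ and $q\ge r$, and set $w(t)=e^{\theta(t)K}e^{tX_q}v$. Since $e^{\theta K}Le^{-\theta K}=e^\theta L$, inequality (\ref{eq:form}) gives, with $Z=\cosh\theta\sqrt{2K/n}$,
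\[
\frac12\frac d{dt}\|w\|^2=\theta'\ip w{Kw}+\cosh\theta\,\ip w{Xw}\le\ip w{(2Z-2Z^2/x)w}\le\frac x2\|w\|^2 .
\]
Hence $\|e^{t_*X_q}v\|^2\le e^{t_*x+(n+2r+1)\theta_0}\|v\|^2$. Let $\nu_q$ be the spectral measure of $X_q$ at $v$. Markov's inequality and $t_*x=n\sinh\theta_0\cosh\theta_0$ yield
\[
\nu_q((x,\infty))\le e^{-2t_*x}\|e^{t_*X_q}v\|^2\le e^{-nJ_+(\eps)+(2r+1)\theta_0}\|v\|^2 .
\]
Consider the measure $\nu(B)=\mE\,v^T1_B(X)v$. It has finite exponential moments, and each of its moments equals that of $\nu_q$ for large $q$. Thus $\nu_q\to\nu$ weakly. Since $(x,\infty)$ is open, the bound passes to $\nu$. Apply it to $v=f(X)\e$ and sum over the standard basis vectors $\e$ of $\mR^{kn}=\cH_0$.
\end{proof}

\subsubsection{Handling the prefactor}

The choice $f=1$ gives the prefactor $kn$, which would leave a power of $\log n$ in the final rate. The next theorem removes the factor $n$.

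\begin{theorem}\label{thm:pref}
For every integer $1\le r\le n^{1/3}$, there is a polynomial $f$ of degree $r-1$ with $f\ge1$ on $[2,\infty)$ and $\mE\tr f(X)^2\le Ckn/r^3$.
\end{theorem}

\begin{proof}
Put $\delta=3/r^2\ge\kappa_r$. By (\ref{eq:form}), $\|X_r\|\le2+\delta$. Let $\mu$ be the average of the spectral measures of $X_r$ at the $kn$ vectors $\e$. Then $\mE\tr f(X)^2=kn\int f^2d\mu$ whenever $\deg f\le r$. Let $m(z)=\int(z-t)^{-1}d\mu(t)$, $z_1=2+2\delta$, and $z_2=2+3\delta$. We bound $m(z_1)$ from above and $m(z_2)$ from below using
\begin{equation}\label{eq:var}
\ip\e{(z-X_r)^{-1}\e}=\max_{v\in\cH_{\le r}}\left(2\ip\e v-\ip v{(z-X)v}\right),\qquad z>\|X_r\| .
\end{equation}
Expanding the square and applying (\ref{eq:iso}) with $S(M)=2-M^{-1}\preceq2$, we have, for $v\in\cH_{\le r}$,
\begin{equation}\label{eq:square}
\left|\ip v{(z-X)v}-\|M^{-1/2}(v-MLv)\|^2-(z-2)\|v\|^2\right|\le2\delta\|v\|^2 .
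\end{equation}
The $\cH_0$ component of $v-MLv$ is $v^{(0)}$. Hence $\ip v{(z_1-X)v}\ge\ip{v^{(0)}}{M^{-1}v^{(0)}}$, and (\ref{eq:var}) gives $m(z_1)\le\frac1k\tr M$.

For $z_2$, take $v=\sum_{p=0}^r(1-p/r)u_p$, where $u_p=(ML)^pM\e\in\cH_p$. Then $v-MLv=M\e-\frac1r\sum_{p=1}^ru_p$. From (\ref{eq:var}), (\ref{eq:square}), and $M^{-1}\preceq2$,
\[
\ip\e{(z_2-X_r)^{-1}\e}\ge\ip\e{M\e}-\left(\frac2{r^2}+5\delta\right)\sum_{p=0}^r\|u_p\|^2 .
\]
For $1\le p\le r$ and $Y\succeq0$, (\ref{eq:iso}) gives $\ip{u_p}{Yu_p}\le(1+\delta)\ip{u_{p-1}}{S(MYM)u_{p-1}}$. Also, $M^{1/2}S(MYM)M^{1/2}=F(M^{1/2}YM^{1/2})$. Iterating from $Y=I$ and using Theorem \ref{thm:opt}(a),
\[
\sum_\e\|u_p\|^2\le(1+\delta)^p\,n\tr(MF^p(M))\le e^3n\|M\|_F^2\le e^3kn .
\]
So $m(z_2)\ge\frac1k\tr M-C/r$. Combining the two bounds,
\begin{equation}\label{eq:mass}
\int\frac{d\mu(t)}{(z_2-t)^2}\le\frac{m(z_1)-m(z_2)}{\delta}\le Cr .
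\end{equation}

Now let $T_r$ be the Chebyshev polynomial of the first kind, and set
\[
f(t)=\frac{T_r(t/2)-1}{r^2(t/2-1)} .
\]
Since $T_r'(1)=r^2$ and $T_r$ is convex on $[1,\infty)$, we have $f(2)=1$ and $f$ is nondecreasing on $[2,\infty)$. For $|t|\le2+\delta$ we have $|T_r(t/2)|\le\cosh(r\sqrt\delta)<3$, and so $|(2-t)f(t)|\le8/r^2$. On this interval also $|f|\le2$: on $[-2,2]$ because $|T_r'|\le r^2$, to the right because $f(2+\delta)\le4/3$, and to the left by the preceding bound. Hence $(z_2-t)|f(t)|\le26/r^2$ on the support of $\mu$, and (\ref{eq:mass}) gives $\int f^2d\mu\le C/r^3$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:up})]
Theorems \ref{thm:rate} and \ref{thm:pref} give, for $1\le r\le n^{1/3}$,
\[
\mE\,\cN_X(2+\eps)\le Cknr^{-3}e^{(2r-1)\theta_0}e^{-nJ_+(\eps)} .
\]
If $\theta_0\le1$, take $r=\lfloor\min\{n^{1/3},1/\theta_0\}\rfloor$. Then $r\theta_0\le1$ and $nr^{-3}\le8\max\{1,n\theta_0^3\}$, while $J_+(\eps)\ge\frac23\theta_0^3$. If $\theta_0>1$, take $r=1$ and use $e^{\theta_0}\le4J_+(\eps)$. This proves (\ref{eq:up}) for normalized coefficients. Theorem \ref{thm:red}(a) extends it to every $H$ for $\eps>0$, and monotone convergence covers $\eps=0$.
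\end{proof}

\subsection{Lower-bounding $\lmax(H)$}

Write $\lambda=\lmax(X)$. We constrain $\lambda$ to lie below some $x<2$ and integrate by parts, as in the derivation of the master equation in \cite{HT05}. The constraint creates a boundary term, proportional to the logarithmic derivative of $\mP(\lambda\le x)$. The dual solution $\Psi$ then forces this term to be large.

\subsubsection{Integrating by parts under a constraint}

We treat the \emph{full} model (\ref{eq:model}) together with the \emph{hollow} model, in which the diagonals of all $W_i$ are set to zero. For $x\in\mR$ and $s>0$, let $\varphi=\min\{1,(x-\lambda)_+/s\}$. When $\mE\varphi>0$, define
\[
\mE_\varphi Y\triangleq\frac{\mE(\varphi Y)}{\mE\varphi},\qquad \omega\triangleq\frac{2\,\mP(x-s<\lambda<x)}{n^2s\,\mE\varphi}.
\]
Suppose that $\omega\ge\omega_0(x)$ for all $x\in[x_0,x_1]$ and all $s$ with $\mE\varphi>0$, where $\omega_0\ge0$ is continuous. Since $\mE\varphi\ge\mP(\lambda\le x-s)$, we get $\mP(\lambda\le x)\ge(1+n^2s\,\omega_0(x)/2)\mP(\lambda\le x-s)$. This is trivially true also when $\mE\varphi=0$. Multiplying along a grid of mesh $s\to0$ gives
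\begin{equation}\label{eq:integrate}
\mP(\lambda\le x_0)\le\exp\left(-\frac{n^2}2\int_{x_0}^{x_1}\omega_0(x)\,dx\right).
\end{equation}
It therefore suffices to bound $\omega$ from below. Let $\partial_{iab}$ be the derivative along $W_i\mapsto W_i+t(E_{ab}+E_{ba})$, where $E_{ab}$ are the matrix units.

\begin{theorem}\label{thm:ibp}
Let $T$ be a $kn\times kn$ matrix function of $W_1,\dots,W_l$ that is smooth near $\{\lambda\le x\}$. Assume that on this set its first derivatives are bounded and $\|T\|\le\Theta$. In the hollow model, assume also that $T_{aa}=0$ and omit the terms $a=b$ below. For deterministic $k\times k$ matrices $P_i,Q$, put $Y_{iab}=\tr(P_i^TT_{ab}Q)$. Then
\[
\left|\mE_\varphi\sum_{i,a,b}\left(\frac1n(W_i)_{ab}Y_{iab}-\frac1{n^2}\partial_{iab}Y_{iab}\right)\right|\le\omega\,\Theta\,\|Q\|_F\Big(\sum_i\|P_i\|_F^2\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
The function $\varphi Y_{iab}$, extended by zero, is Lipschitz. Gaussian integration by parts gives $\mE((W_i)_{ab}\varphi Y_{iab})=\frac1n\mE\,\partial_{iab}(\varphi Y_{iab})$. Almost everywhere,
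\[
\partial_{iab}\varphi=-\frac2s1_{\{x-s<\lambda<x\}}\,\psi_a^TA_i\psi_b,
\]
where $\psi$ is any unit top eigenvector of $X$. So we need to bound
\[
\sum_{i,a,b}(\psi_a^TA_i\psi_b)Y_{iab}=\sum_{a,b}\Big\langle\sum_iA_i\psi_a\otimes P_i,\ \psi_b\otimes T_{ab}Q\Big\rangle,
\]
where the inner product is the Euclidean one on $\mR^k\otimes\mR^{k\times k}$. The right side is a matrix element of a direct sum of copies of $T$, taken between the vectors $\sum_iA_i\psi\otimes P_i$ and $\psi\otimes Q$. The second vector has norm $\|Q\|_F$. By (\ref{eq:elem}), the first has squared norm $\sum_{p,q}\|\sum_i(P_i)_{pq}A_i\psi\|_2^2\le\sum_i\|P_i\|_F^2$.
\end{proof}

We also use the following consequence of the convexity of the matrix inverse and the Schur complement formula. For a random $R\succ0$,
\begin{equation}\label{eq:jensen}
\left(\mE_\varphi\av(R)\right)^{-1}\preceq\mE_\varphi\frac1n\sum_a(R_{aa})^{-1}\preceq\mE_\varphi\av(R^{-1}).
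\end{equation}

\subsubsection{Establishing the cubic tail}

\begin{theorem}\label{thm:hollow}
In the hollow model with normalized coefficients, $\mP(\lambda\le2-\eps)\le\exp(57-n^2\eps^3/480)$ for $0\le\eps\le2$.
\end{theorem}

\begin{proof}
The claim is trivial for $\eps\le\eps_0\triangleq30n^{-2/3}$, since $n^2\eps_0^3/480<57$. By (\ref{eq:integrate}), it is then enough to show that $\omega\ge\eps^2/80$ whenever $x=2-\eps$ and $\eps_0\le\eps\le2$. Suppose that $\omega<\eps^2/80$.

For $z\in[x+\eps/4,x+\eps/2]$, define on $\{\lambda\le x\}$
\[
R=(z-X)^{-1},\qquad D_b=(R_{bb})^{-1},\qquad D=\mathrm{diag}(D_1,\dots,D_n),\qquad T=RD-I .
\]
The matrix $D_b$ is a Schur complement of $z-X$, and $X_{bb}=0$. Hence $0\prec D_b\preceq z\preceq2$. It follows that $\|T\|\le8/\eps+1\le10/\eps$, and clearly $T_{bb}=0$. Let $R^{(b)}$ be the resolvent of $X$ with block row and block column $b$ removed. The block inversion formulas give, for $a\ne b$,
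\begin{equation}\label{eq:schur}
T_{ab}=\sum_{c\ne b}R^{(b)}_{ac}X_{cb},\qquad\sum_{c\ne b}X_{bc}T_{cb}=z-D_b,\qquad R^{(b)}_{aa}=R_{aa}-R_{ab}D_bR_{ba}.
\end{equation}
The first identity shows that $\partial_{iab}T_{ab}=R^{(b)}_{aa}A_i$. The right side of the third vanishes for $a=b$, so
\begin{equation}\label{eq:minor}
\frac1{n^2}\sum_{a\ne b}R^{(b)}_{aa}=\av(R)-\frac1n\av(RDR)\succeq\av(R)-\frac2n\av(R^2).
\end{equation}

Set $\beta(z)=\mE_\varphi\tr(\Psi S(\av(R)))$. The weight $\varphi$ does not depend on $z$, so $\beta'(z)=-\mE_\varphi\tr(\Psi S(\av(R^2)))$. By Theorem \ref{thm:opt}(b) and (\ref{eq:jensen}), $\beta>0$ and $\mE_\varphi\tr(\Psi\av(D))\ge1/\beta$. Also $\beta\le16/\eps$.

Apply Theorem \ref{thm:ibp} with $P_i=A_i\Psi^{1/2}$ and $Q=\Psi^{1/2}$. Here $Y_{iab}=\tr(\Psi A_iT_{ab})$, $\|Q\|_F=1$, and $\sum_i\|P_i\|_F^2\le4$. With (\ref{eq:schur}) and (\ref{eq:minor}), we obtain
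\[
z-\frac1\beta\ \ge\ z-\mE_\varphi\tr(\Psi\av(D))\ \ge\ \beta+\frac2n\beta'-\frac{20\,\omega}\eps .
\]
Since $z\le2-\eps/2$ and $20\omega/\eps<\eps/4$, this gives the Riccati-type inequality
\[
-\frac2n\beta'\ge\frac\eps4+\frac{(\beta-1)^2}\beta .
\]
Divide by the right side and integrate over the $z$-interval, which has length $\eps/4$. Splitting the resulting integral at $\beta=2$ gives
\[
\frac{n\eps}8\le\int_0^{16/\eps}\frac{d\beta}{\eps/4+(\beta-1)^2/\beta}\le\int_\mR\frac{du}{\eps/4+u^2/2}+\int_2^{16/\eps}\frac{4\,d\beta}\beta\le(\pi+4)\sqrt{8/\eps}.
\]
Thus $n\eps^{3/2}<162<30^{3/2}$, which contradicts $\eps\ge\eps_0$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:low})]
We return to general coefficients and put $z=\rho-\tau\eps$. Let $y=((W_i)_{aa})_{i,a}$ collect the diagonal entries, and let $q(y)$ be the conditional probability of $H\prec z$ given $y$. This event is convex in $(W_1,\dots,W_l)$. Marginals of log-concave functions are log-concave \cite{Prekopa73}, so $q$ is log-concave. It is also invariant under permutations of the index $a$. Averaging over these permutations gives $q(y)\le q(\bar y)$, where $\bar y_{ia}=t_i\triangleq\frac1n\tr W_i$. Therefore
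\[
\mP(\lmax(H)<z)\le\mP(\lmax(H')<z),\qquad H'=\Big(A_0+\sum_it_iA_i\Big)\otimes I+X^\circ ,
\]
where $X^\circ$ is the hollow version of $X$. The $t_i$ are independent centered Gaussians of variance $2/n^2$, and they are independent of $X^\circ$.

Let $\rho'$ be Lehner's edge with $A_0$ replaced by $A_0+\sum_it_iA_i$. This replacement leaves $\tau$ unchanged. If $\Psi_0$ attains the maximum in (\ref{eq:dual}), then $\rho'\ge\rho+\sum_it_i\tr(\Psi_0A_i)$. By (\ref{eq:elem}), the last sum has variance at most $2\tau^2/n^2$. Hence $\rho'\ge\rho-\tau\eps/2$ outside an event of probability at most $e^{-n^2\eps^2/16}$.

When this holds, $z\le\rho'-\tau\eps/2$. Conditionally on the $t_i$, apply Theorem \ref{thm:red}(b) and Theorem \ref{thm:hollow} with $\min\{\eps/2,2\}$ in place of $\eps$. For $\eps\ge4$ the resulting event is empty, because a hollow matrix has trace zero. Altogether,
\[
\mP(\lmax(H)<\rho-\tau\eps)\le e^{-n^2\eps^2/16}+1_{\{\eps<4\}}\,e^{57-n^2\eps^3/3840}.\qedhere
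\]
\end{proof}

\subsubsection{Recovering the exact GOE rate}

To obtain the exact rate, we replace the scalar shift $z-x$ of the previous subsection by a self-consistent matrix shift.

\begin{theorem}\label{thm:exact}
Consider the full model with normalized coefficients, and let $\delta=(k/n)^{1/3}$. If $x\ge0$ and $t\triangleq x+600\delta\le2$, then $\omega\ge\omega_*(t)$.
\end{theorem}

\begin{proof}
Since $\omega_*(2)=0$, we may assume $t<2$. Put $y=(t+\sqrt{t^2+12})/3$ and $\eta=1-y^2/4\in(0,2/3]$. A direct computation gives $\omega_*(t)=\eta(y-t)$, which is at most $2\eta\sqrt{1-\eta}<1$. We may therefore also assume $\omega\le1$. Theorem \ref{thm:ibp} with $T=I$, $P_i=A_iuu^T$, and $Q=uu^T$, for unit vectors $u$, then gives $\|\mE_\varphi\av(X)\|\le2$.

For a $k\times k$ matrix $V$ with $\delta\preceq V\preceq11$, define on $\{\lambda\le x\}$
\[
R=(x+V-X)^{-1},\qquad g=\av(R),\qquad\bar g=\mE_\varphi g .
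\]
By (\ref{eq:jensen}), $\bar g^{-1}\preceq V+4\preceq15$. So the continuous map $V\mapsto\delta+\eta\bar g^{-1}$ sends this compact convex set of matrices into itself. By Brouwer's theorem we can fix $V=\delta+\eta\bar g^{-1}$. Then $\|R\|\le1/\delta$ and $0\prec R\preceq\bar g/\eta$.

Put $h=\tr(\Psi\bar g^{-1})$ and $\beta=\tr(\Psi S(\bar g))$, so that $h\beta\ge1$. Apply Theorem \ref{thm:ibp} with
\[
T=\bar g^{-1/2}R\bar g^{-1/2},\qquad\Theta=1/\eta,\qquad P_i=\bar g^{1/2}A_i\Psi^{1/2},\qquad Q=\bar g^{-1/2}\Psi^{1/2}.
\]
Here $Y_{iab}=\tr(\Psi A_iR_{ab}\bar g^{-1})$. Using $XR=(x+V)R-I$ and $\partial_{iab}R_{ab}=R_{aa}A_iR_{bb}+R_{ab}A_iR_{ab}$, we find
\begin{equation}\label{eq:master}
x+\delta-(1-\eta)h\ \ge\ \beta+\tr\left(\Psi(\cE_1+\cE_2)\bar g^{-1}\right)-\frac\omega\eta\sqrt{h\beta},
\end{equation}
where
\[
\cE_1=\mE_\varphi\sum_iA_i(g-\bar g)A_i(g-\bar g),\qquad\cE_2=\frac1{n^2}\mE_\varphi\sum_{i,a,b}A_iR_{ab}A_iR_{ab}.
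\]
For any random matrices $Z_j$, Cauchy--Schwarz gives $\|\mE_\varphi\sum_jZ_j^2\|^2\le\|\mE_\varphi\sum_jZ_jZ_j^T\|\,\|\mE_\varphi\sum_jZ_j^TZ_j\|$. Since $S(I)\preceq4$, $R_{ab}^T=R_{ba}$, and $\sum_{a,b}R_{ab}R_{ba}=n\av(R^2)$, it follows that
\[
\|\cE_1\|\le4\|\mE_\varphi(g-\bar g)^2\|,\qquad\|\cE_2\|\le\frac4{n\delta^2}\le4\delta .
\]

The function $\lambda$ is convex, so $\varphi$ is log-concave. By the Brascamp--Lieb inequality \cite{BL76}, a Gaussian measure reweighted by a log-concave function satisfies the same Poincar\'e inequality as the Gaussian. In our normalization, the $\mE_\varphi$-variance of a function $Y$ is at most $\frac1{2n}\sum_{i,a,b}\mE_\varphi(\partial_{iab}Y)^2$. We have
\[
\partial_{iab}g=\frac1n\sum_c\left(R_{ca}A_iR_{bc}+R_{cb}A_iR_{ac}\right).
\]
Let $R^\Gamma$ be the matrix with blocks $(R^\Gamma)_{ac}=R_{ca}$. If $R$ is viewed instead as a $k\times k$ array of $n\times n$ matrices, $R^\Gamma$ is obtained by transposing each of them. Hence $\|R^\Gamma\|\le k\|R\|\le k/\delta$. For a unit vector $u\in\mR^k$,
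\[
\mE_\varphi\|(g-\bar g)u\|_2^2\le\frac2{n^3}\mE_\varphi\sum_{i,b}\sum_a\Big\|\sum_cR_{ca}A_iR_{bc}u\Big\|_2^2
\le\frac{2k^2}{n^3\delta^2}\mE_\varphi\sum_{i,b,c}\|A_iR_{bc}u\|_2^2\le\frac{8k^2}{n^2\delta^4}=8\delta^2 .
\]
So the trace in (\ref{eq:master}) is at most $15(32\delta^2+4\delta)\le540\delta$ in absolute value. Since $(1-\eta)h+\beta\ge y\sqrt{h\beta}$, inequality (\ref{eq:master}) gives
\[
\sqrt{h\beta}\,(y-\omega/\eta)\le x+541\delta\le t .
\]
As $h\beta\ge1$ and $t\ge0$, we conclude that $y-\omega/\eta\le t$, which is the claim.
\end{proof}

\begin{proof}[Proof of (\ref{eq:lowsharp})]
Use (\ref{eq:integrate}) with $x_0=2-\eps'$, $x_1=2-600\delta$, and $\omega_0(x)=\omega_*(x+600\delta)$. This gives $\mP(\lambda\le2-\eps')\le e^{-n^2J_-(\eps)}$ for normalized coefficients. Theorem \ref{thm:red}(b) gives the general case. The proof of Theorem \ref{thm:main} is complete.
\end{proof}

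\subsection{Checking tightness}\label{sec:tight}

For a single GOE matrix $W$ and fixed $\eps>0$ (with $\eps\le2$ in the second limit),
\begin{equation}\label{eq:goe}
\frac1n\log\mP(\lmax(W)>2+\eps)\to-J_+(\eps),\qquad\frac1{n^2}\log\mP(\lmax(W)<2-\eps)\to-J_-(\eps).
\end{equation}
The first limit is from \cite{BDG01}. The second follows from \cite{BG97}, with the rate evaluated in \cite{DM08}. Thus neither rate function in Theorem \ref{thm:main} can be increased.

To test the dependence on $k$, take $l=k$, $A_0=0$, and $A_i=E_{ii}$. In this \emph{diagonal example}, $H$ is a direct sum of $k$ independent GOE matrices, and (\ref{eq:elem}) gives $\tau=1$ and $\rho=2$.

\begin{corollary}\label{cor:mean}
For all $n,k,l$ and all $H$ as in (\ref{eq:model}),
\begin{equation}\label{eq:mean}
\mE(\rho-\lmax(H))_+\le C\tau n^{-2/3},\qquad
\mE(\lmax(H)-\rho)_+\le C\tau\min\left\{\Big(\frac{\log(2k)}n\Big)^{2/3},\Big(\frac{\log(2k)}n\Big)^{1/2}\right\}.
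\end{equation}
Moreover, if $k=k(n)$ satisfies $\frac1n\log k\to\alpha\in[0,\infty)$, then
\begin{equation}\label{eq:worst}
\lim_{n\to\infty}\ \sup_{l,A_0,\dots,A_l}\frac{\mE\lmax(H)-\rho}\tau=J_+^{-1}(\alpha).
\end{equation}
\end{corollary}

\begin{proof}
The first inequality follows by integrating (\ref{eq:low}). Let $\xi=(\lmax(H)-\rho)_+/\tau$. By (\ref{eq:up}), for every $b>1$ there is $C_b\ge1$ with $\mP(nJ_+(\xi)>u)\le C_bke^{-u/b}$ for all $u\ge0$. Since $J_+$ is convex,
\[
nJ_+(\mE\xi)\le\mE\,nJ_+(\xi)\le b\left(1+\log(C_bk)\right).
\]
Taking $b=2$ gives the second inequality. Letting $n\to\infty$ and then $b\downarrow1$ gives the upper bound in (\ref{eq:worst}).

For the lower bound, use the diagonal example. If $\eps>0$ and $J_+(\eps)<\alpha$, then (\ref{eq:goe}) and independence give $\mP(\lmax(H)>2+\eps)\to1$. In addition, $\mE(2-\lmax(H))_+\to0$ by the first inequality, which also settles the case $\alpha=0$.
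\end{proof}

Since $\tau\le\sigma$, (\ref{eq:mean}) contains the estimate stated in the abstract. By (\ref{eq:worst}), the condition $\log k=o(n)$ cannot be relaxed to $\log k=O(n)$ if Lehner's formula is to hold uniformly in $l$ and the coefficients.

The orders in (\ref{eq:mean}) are also attained. Ledoux and Rider \cite{LR10} proved that, for $0<\eps\le1/C$,
\[
\mP(\lmax(W)\ge2+\eps)\ge C^{-1}e^{-Cn\eps^{3/2}},\qquad\mP(\lmax(W)\le2-\eps)\ge C^{-1}e^{-Cn^2\eps^3}.
\]
Hence a single GOE matrix matches the first bound in (\ref{eq:mean}) up to a constant. The diagonal example matches the second whenever $\log(2k)\le n$. It also shows that the factor $k$ in (\ref{eq:up}) is needed.

\section{Conclusion}

We turned the convergence of the largest eigenvalue of a real symmetric Kronecker--Gaussian matrix to Lehner's value into two-sided finite-$n$ inequalities with absolute constants. In units of $\tau$, the expected largest eigenvalue is at most $O(n^{-2/3})$ below $\rho$ and at most $O((\log(2k)/n)^{2/3})$ above it. The upper tail is bounded with the rate function of a single GOE matrix, at the cost of a prefactor linear in $k$.

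The exact lower rate (\ref{eq:lowsharp}) is more restricted than the other two bounds. It carries a shift of order $(k/n)^{1/3}$, so it is asymptotically sharp only for $k=o(n)$, and it covers deviations up to $2\tau$. We leave open whether this shift can be reduced to $O(n^{-2/3})$ uniformly in $k$.

\begin{thebibliography}{99}

\bibitem{AEK19} O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields}, 173, 2019.

\bibitem{AEKS20} J.~Alt, L.~Erd\H{o}s, T.~Kr\"uger, and D.~Schr\"oder. Correlated random matrices: band rigidity and edge universality. \emph{Ann. Probab.}, 48, 2020.

\bibitem{BBvH23} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234, 2023.

\bibitem{BCSvH24} A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder, and R.~van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

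\bibitem{BKNPW26} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

\bibitem{BDG01} G.~Ben Arous, A.~Dembo, and A.~Guionnet. Aging of spherical spin glasses. \emph{Probab. Theory Related Fields}, 120, 2001.

\bibitem{BG97} G.~Ben Arous and A.~Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields}, 108, 1997.

\bibitem{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem{CGVvH24} C.-F. Chen, J.~Garza-Vargas, and R.~van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

\bibitem{CY26} B.~Collins and Y.~Yamagishi. A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.

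\bibitem{Davies87} E.~B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.}, 109, 1987.

\bibitem{DM08} D.~S. Dean and S.~N. Majumdar. Extreme value statistics of eigenvalues of Gaussian random matrices. \emph{Phys. Rev. E}, 77, 2008.

\bibitem{FKN23} J.~Fronk, T.~Kr\"uger, and Y.~Nemish. Norm convergence rate for multivariate quadratic polynomials of Wigner matrices. arXiv:2308.16778.

\bibitem{GHR25} A.~Guionnet, J.~Husson, and J.~Reker. LDP for the largest eigenvalue of Kronecker random matrices. arXiv:2512.15953.

\bibitem{HT05} U.~Haagerup and S.~Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.}, 162, 2005.

\bibitem{LR10} M.~Ledoux and B.~Rider. Small deviations for beta ensembles. \emph{Electron. J. Probab.}, 15, 2010.

\bibitem{Lehner99} F.~Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.}, 121, 1999.

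\bibitem{Prekopa73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.

\bibitem{Schultz05} H.~Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields}, 131, 2005.

\bibitem{Shl26} D.~Shlyakhtenko. Failure of strong convergence of matrices with fermionic entries. arXiv:2606.28648.

\bibitem{Stojnic26} M.~Stojnic. An RDT based confirmation of Lehner's formula for Kronecker-Gaussian matrices. arXiv:2607.26551.

\bibitem{Stojnic26b} M.~Stojnic. Proving Lehner's formulas via RDT -- indefinite and asymmetric scenarios. arXiv:2608.18990.

\end{thebibliography}

\end{document}
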